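# Nearly Tight Budget Bounds for One-Pass Kernel Feature Mapping in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order online kernel learner FORKS builds a rank-$k$ feature mapping in one pass from a small budget of stored examples. We determine, up to logarithmic factors, how accurate any such mapping can be when examples arrive in uniformly random order and are accessed only through kernel evaluations. Let $\Delta_h$ be the sum of all but the $h$ largest eigenvalues of the $T\times T$ kernel matrix. We give an algorithm that stores $r\log^{O(1)}T$ examples and, with probability $9/10$, has trace-norm error at most $\Delta_k+(k/r)\sqrt{\Delta_k\Delta_r}$. We prove a matching lower bound that allows unlimited computation and side memory. Relative error $\varepsilon$ therefore needs a budget of $\tilde\Theta(k/\varepsilon)$, where the best previous one-pass bound we know of is $\tilde O(k/\varepsilon^2)$. For kernel matrices with eigenvalues at most $i^{-\beta}$, $\beta>1$, the optimal excess error decays with the budget $B$ as $B^{-(\beta+1)/2}$, whereas two passes achieve $B^{-\beta}$.

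## 1 Introduction

Second-order online kernel learning becomes practical once the kernel is replaced by a low-dimensional explicit feature mapping. FORKS [Wen et al., 2025] stores a few examples, sketches their kernel matrix, and extracts $k$ features by an incremental decomposition. Its analysis assumes polynomial eigenvalue decay, and its benchmark experiments use randomly permuted streams. We ask how far this construction could be improved by any other sketch, decomposition or sampling rule.

Existing guarantees fall into two groups. Column subset selection finds $\tilde O(k/\varepsilon)$ examples whose span contains a $(1+\varepsilon)$-optimal mapping, but it reads the data again to locate that mapping. Projection-cost preserving samples yield the mapping in one pass, but they hold $\tilde O(k/\varepsilon^2)$ examples [Cohen et al., 2015a; 2017].

The obstacle is that a late example can make a previously negligible direction important. The best features then depend on how earlier examples correlate with that direction, and those examples have been discarded. We quantify this loss for random-order streams with black-box kernel access. Our contributions are as follows:

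- **Lower bound.** Suppose $k\le B$ and $T$ is at least a constant multiple of $B$. Every algorithm with budget $B$, including FORKS, has excess error $\Omega_\beta(k^{1-\beta}(k/B)^{(\beta+1)/2})$ with constant probability on some dataset with eigenvalues at most $i^{-\beta}$.
- **Matching algorithm.** We propose PROMS, which attains excess error $(k/r)\sqrt{\Delta_k\Delta_r}$ with budget $\tilde O(r)$ and probability $9/10$ on every dataset. It needs no gap, coherence or decay assumption. It learns from past unusual examples which stored examples the future unusual ones will depend on.
- **Role of the order.** For $1<\beta<2$, this rate is impossible in adversarial order.

These results concern the feature mapping. We do not claim new regret bounds.

## 2 Notations and Preliminaries

Let $\phi_t$ be the feature vector of the example $x_t$, so that the kernel matrix has entries $K_{st}=\kappa(x_s,x_t)=\langle\phi_s,\phi_t\rangle$. Put $C_n=\sum_{t\le n}\phi_t\phi_t^\top$ and $C=C_T$. Then $C$ and $K$ share their nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. All projectors are orthogonal. For $M\succeq0$, define

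$$\Delta_h(M)=\sum_{i>h}\lambda_i(M),\qquad \operatorname{lev}(\phi;M)=\inf\{\ell\ge0:\phi\phi^\top\preceq\ell M\},$$

and let $\Delta_h=\Delta_h(K)$. Recall that $\Delta_h(M)$ is the minimum of $\operatorname{tr}((I-Q)M)$ over projectors $Q$ of rank at most $h$.

Let $L=\lceil\log_2T\rceil$ with $T\ge2$. The symbols $\tilde O$ and $\lesssim$ hide a factor $O(L^c)$ for an absolute constant $c$. For matrices, $\lesssim$ refers to the semidefinite order. We set $0/0=0$.

### 2.1 One-Pass Feature Mapping

An algorithm has *budget* $B$ if it holds at most $B$ examples between rounds. In round $t$ it may evaluate $\kappa$ on any pair among $x_t$ and the held examples, update its side memory, and discard examples permanently. It has no other access to the examples.

After round $T$ it outputs a mapping

$$z(x)=U^\top\big(\kappa(\tilde x_1,x),\kappa(\tilde x_2,x),\dots\big)^\top\in\mathbb R^k,$$

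where the $\tilde x_i$ are held examples. FORKS has this form, with a budget that counts its initial buffer and its periodically added examples. For algorithms that read labels, our hard instances give all examples the same label.

### 2.2 Approximation Error

Let $Z\in\mathbb R^{T\times k}$ have rows $z(x_t)^\top$, and let $\Pi$ project onto its column space. Define

$$\operatorname{err}=\|K-ZZ^\top\|_*-\Delta_k,\qquad \operatorname{err}_{\rm span}=\operatorname{tr}((I-\Pi)K)-\Delta_k .$$

Since $(I-\Pi)Z=0$, we have $\operatorname{err}_{\rm span}\le\operatorname{err}$. We prove the upper bound for $\operatorname{err}$ and the lower bounds for $\operatorname{err}_{\rm span}$. The lower bounds thus survive any linear recombination of the features.

## 3 PROMS: The Proposed Algorithm

### 3.1 Algorithm Overview

PROMS (**P**robe-guided **R**andom-**O**rder **M**atrix **S**ampling) builds an estimate of $C$ inside the span of the stored examples. It takes a parameter $r$ such that $r/k$ is a power of two, and uses the scales $\mathcal S=\{k,2k,\dots,r\}$.

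The first four examples are stored. For each $n=1,2,4,\dots$ with $4n<T$, *stage* $n$ estimates the covariance of its *target rounds* $(4n,\min\{8n,T\}]$. To prepare, it uses:

1. rounds $(0,n]$ to decide which examples are unusual;
2. rounds $(0,2n]$ to choose landmarks;
3. rounds $(2n,4n]$ to collect probes.

### 3.2 Summaries and Landmarks

**Lemma 1 (Summaries).** *A deterministic procedure with budget $O(rL^3)$ produces, at each round $n$ that is a power of two, a weighted set of $O(rL^2)$ past examples. Its covariance $\tilde C_n$ satisfies, for $1\le h\le r$,*

$$\tfrac34\Delta_h(C_n)\le\Delta_h(\tilde C_n)\le\tfrac54\Delta_h(C_n),$$

$$\tfrac12\Big(C_n+\tfrac{\Delta_h(C_n)}hI\Big)\preceq\tilde C_n+\tfrac{\Delta_h(\tilde C_n)}hI\preceq\tfrac32\Big(C_n+\tfrac{\Delta_h(C_n)}hI\Big).$$

The proof is standard and appears in Appendix B. PROMS keeps all these summaries. Put $A_n=\tilde C_n+\Delta_r(\tilde C_n)I/r$. In stage $n$, let $P$ project onto the range of $\tilde C_{2n}$, and set

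$$\psi_t=(I-P)\phi_t,\qquad D=\Delta_k(\tilde C_{2n}),\qquad \sigma=\Delta_r(\tilde C_{2n})/r .$$

An example is *light* if $\operatorname{lev}(\phi_t;A_n)\le1$, and *heavy* otherwise. A heavy example after round $2n$ is a *probe* if $\|\psi_t\|^2\le D/k$, and an *outlier* otherwise.

The stage stores every heavy example of rounds $(2n,8n]$. Let $m_1$ be the number of probes in rounds $(2n,4n]$. In order of arrival, these probes fill $L$ groups of size $N=\lfloor m_1/L\rfloor$.

### 3.3 Probe-Guided Sampling

The target rounds are the leaves of a binary tree of depth $\log_2(4n)$. A leaf holds its vector if that vector is light, and is empty otherwise. A node $v$ at level $j\ge1$ merges the vectors retained by its children into a buffer and subsamples it.

Within a buffer, $\phi_s$ and $\psi_s=(I-P)\phi_s$ denote vectors with their current rescaling. Set

$$S_v=\sum_s\phi_s\phi_s^\top,\qquad \nu=\Big\|\sum_s\psi_s\psi_s^\top\Big\|,\qquad \omega_s=\sum_{u\in\text{groups }1,\dots,j}\langle\psi_s,\psi_u\rangle^2 .$$

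Fix a scale $h\in\mathcal S$. Let $a_s=(S_v+\Delta_k(S_v)I/h)^{-1/2}\phi_s$, with a pseudoinverse if necessary. For $Y\succeq0$ of trace one on the span of the buffer, and a probe $u$, define

$$p_{s,h}(Y)=\frac{\|a_s\|^2}{h}+a_s^\top Ya_s,\qquad M_u(Y)=\sum_s\frac{\langle\psi_s,\psi_u\rangle^2}{\nu D}\cdot\frac{a_sa_s^\top}{p_{s,h}(Y)} .$$

Let $u_1,\dots,u_N$ be group $j$, and let $f(M)=M(I+M)^{-1}$. The node runs matrix multiplicative weights over these probes:

$$Y_i=\frac{\exp(X_1+\dots+X_{i-1})}{\operatorname{tr}\exp(X_1+\dots+X_{i-1})},\qquad X_i=f(M_{u_i}(Y_i)).$$

Let $\bar Y_h$ be the average of $Y_1,\dots,Y_N$, or $Y_1$ if $N=0$. Each vector is retained independently with probability

$$\pi_s=\min\Big\{1,\ \operatorname{lev}(\phi_s;A_n)+\frac{r\omega_s}{\sum_{s'}\omega_{s'}}+r\sum_{h\in\mathcal S}p_{s,h}(\bar Y_h)\Big\},\tag{1}$$

and is then rescaled by $\pi_s^{-1/2}$. By induction, every vector in the tree satisfies $\phi_s\phi_s^\top\preceq A_n$.

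### 3.4 Feature Mapping and Complexity

Let $S^{(j)}$ be the total covariance retained at level $j$, and let $S^{\rm top}$ be the covariance retained at the root. Thus $S^{(0)}$ is the covariance of the light target examples. The stage accumulates $PS^{(0)}P$ exactly and estimates $S^{(0)}$ by

$$PS^{(0)}P+S^{\rm top}-PS^{\rm top}P .$$

Let $\hat C$ be the sum of these estimates and the exact contributions of the first four examples and all heavy target examples. With $E=S^{\rm top}-S^{(0)}$,

$$\hat C-C=\sum_{\text{stages}}(E-PEP).\tag{2}$$

The output features are the coordinates along the leading $k$ eigenvectors of $\hat C$, omitting any whose eigenvalue is not positive.

**Remark 1 (Complexity).** All operations can be carried out from the Gram matrix of the stored examples. PROMS aborts if it would exceed its budget $B=\tilde O(r)$. It uses $O(B)$ kernel evaluations per round. Its side memory and per-round arithmetic are polynomial, rather than linear, in $B$. We assume exact arithmetic.

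## 4 Error Analysis

**Assumption 1 (Random Order).** The dataset is arbitrary, and its $T$ examples arrive in uniformly random order.

Probabilities refer to the order and the algorithm's coins.

**Theorem 1 (Error Bound of PROMS).** *Let $r\ge k\ge1$. Under Assumption 1, PROMS with a suitable parameter has budget $r\log^{O(1)}T$ and satisfies, with probability at least $9/10$,*

$$\operatorname{err}\le\frac kr\sqrt{\Delta_k\Delta_r}.$$

*Proof sketch.* By (2), only the residuals $\psi_s$ cause error. The main term has variance $\sum_s\|H\psi_s\|^2\phi_s\phi_s^\top/\pi_s$, where $H$ projects onto the large eigenvalues of the final covariance and is unknown to the algorithm. A flow argument charges $\|H\psi_s\|^2$ to individual probes, with a bounded charge per probe. Multiplicative weights controls the charges of the observed probes, and random order transfers this control to the unobserved ones. Appendix C.2 gives the full proof. ∎

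**Theorem 2 (Lower Bound).** *There are absolute constants $c,c_0>0$ such that the following holds for $B\ge k\ge1$, $T\ge c_0B$, and every randomized algorithm with budget $B$. Under Assumption 1, each conclusion holds with probability at least $1/5$.*

*(a) For any $0<\Lambda_2\le\Lambda_1\le1$, some dataset with $\operatorname{tr}K\le\Lambda_1$ and $\Delta_{2k}\le\Lambda_2$ forces*

$$\operatorname{err}_{\rm span}\ge c\,\frac kB\sqrt{\Lambda_1\Lambda_2}.$$

*(b) For any $\beta>1$, some dataset with $\lambda_i\le i^{-\beta}$ for all $i$ forces*

$$\operatorname{err}_{\rm span}\ge c_\beta\,k^{1-\beta}(k/B)^{(\beta+1)/2},$$

*where $c_\beta>0$ depends only on $\beta$.*

*Proof sketch.* Each of $k$ clusters contains one special member, which looks like all the others until a partner example arrives. The sign of their inner product determines a leading eigenvector. A constant fraction of the special members are discarded before their partners arrive. Appendix C.3 gives the full proof. ∎

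**Proposition 3 (Adversarial Order).** *If the order is chosen in advance by an adversary, Theorem 2(b) also holds with the exponent $3\beta/4$ in place of $(\beta+1)/2$.*

For $\beta<2$ this exponent is smaller, so Theorem 1 is false without Assumption 1.

**Remark 2 (Relative error).** Taking $r=\lceil k/\varepsilon\rceil$ gives $\|K-ZZ^\top\|_*\le(1+\varepsilon)\Delta_k$ with budget $\tilde O(k/\varepsilon)$. Theorem 2(a) with $\Lambda_1=\Lambda_2$ shows that $\Omega(k/\varepsilon)$ is necessary for small $\varepsilon$ and $T=\Omega(k/\varepsilon)$. The output of PROMS also satisfies $\|K-ZZ^\top\|\le\lambda_{k+1}+\operatorname{err}$, because $K-ZZ^\top\succeq0$ has $i$-th eigenvalue at least $\lambda_{k+i}$.

**Remark 3 (Polynomial decay).** If $\lambda_i\le i^{-\beta}$, then $\Delta_h\le h^{1-\beta}/(\beta-1)$. Theorem 1 then matches Theorem 2(b) up to logarithmic factors.

A second pass does polynomially better. Take $P$ from a summary of the whole stream, padded with zeros, and compute $PCP$ exactly. Weyl's inequality and Lemma 1 give

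$$\operatorname{err}\le k\|(I-P)C(I-P)\|\le3k\Delta_r/r=O_\beta\big(k^{1-\beta}(k/r)^\beta\big).$$

**Remark 4 (Scope).** The normalization $\lambda_i(K)\le i^{-\beta}$ is the one used in the proofs of Wen et al. Our hard datasets have unequal values of $\kappa(x,x)$. We do not claim the lower bounds for kernels with constant diagonal, or for algorithms that exploit an explicit formula for the kernel.

## 5 Conclusion

With black-box kernel access and random order, the optimal one-pass excess error with budget $\tilde O(r)$ is $(k/r)\sqrt{\Delta_k\Delta_r}$, up to logarithmic factors. A nearly optimal budget thus suffices for relative error, but no replacement for the sketching and decomposition steps of FORKS can reach the two-pass rate under polynomial decay. Attaining the optimum with arithmetic linear in the budget remains open.

## Appendix A: Related Work

**Online kernel learning.** Calandriello et al. [2017], Jézéquel et al. [2019] and Li and Liao [2023] study the regret of approximate second-order methods. Cesa-Bianchi et al. [2015] prove black-box lower bounds that restrict kernel evaluations or rank. Our bounds restrict the examples held during one pass.

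**Sampling-based low-rank approximation.** The closest results are those of Cohen et al. [2015a; 2017]. Their projection-cost preserving samples, combined with merge-and-reduce [Bentley and Saxe, 1980], give the one-pass budget $\tilde O(k/\varepsilon^2)$. The recent streaming sketches of Wang et al. [2026] retain the factor $k/\varepsilon^2$. Musco and Musco [2017] treat kernel PCA with repeated access to the data.

**Streaming PCA.** Frequent Directions [Liberty, 2013; Ghashami and Phillips, 2014] keeps $O(k/\varepsilon)$ vectors, but these mix all past inputs and cannot be represented on a budget. Kernel variants therefore use random features [Ghashami et al., 2016]. Kacham and Woodruff [2024] identify the role of heavy rows in random-order streams with explicit coordinates.

**Techniques.** We borrow the following ideas:

- the leave-one-out leverage argument [Cohen et al., 2015b; 2017];
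- matrix multiplicative weights [Arora and Kale, 2007];
- treating a subspace exactly and sampling the remainder, as in Hutch++ [Meyer et al., 2021];
- clusters with a shared direction and private directions [Deshpande and Vempala, 2006].

To our knowledge, the probe-guided sampling rule and its flow analysis are new.

## Appendix B: Omitted Details for Section 3

We use the following theorem of Cohen et al. [2016]. Given vectors $y_i$ with $\Sigma=\sum_iy_iy_i^\top$, and given $\epsilon\in(0,1/2)$ and $r\ge1$, a deterministic polynomial-time algorithm finds weights $w_i\ge0$, of which $O(r/\epsilon^2)$ are nonzero, with

$$\Big\|\sum_iw_iy_iy_i^\top-\Sigma\Big\|\le\epsilon\big(\|\Sigma\|+\operatorname{tr}\Sigma/r\big).$$

*Proof of Lemma 1.* Call $M'$ *$\delta$-close* to $M$ if

$$\pm(M'-M)\preceq\delta\big(M+\Delta_r(M)I/r\big),\qquad |\operatorname{tr}((I-Q)(M'-M))|\le\delta\operatorname{tr}((I-Q)M)$$

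for every projector $Q$ of rank at most $r$. Closeness is preserved under sums, because $\Delta_r$ is superadditive. If $M'$ is $\delta$-close to $M$ with $\delta\le1/4$, and $M''$ is $\delta'$-close to $M'$, then $M''$ is $(\delta+2\delta')$-close to $M$.

Let $M=\sum_i\phi_i\phi_i^\top$, with leading rank-$r$ projector $Q_M$. Apply the cited theorem to

$$y_i=\Big((M+\Delta_r(M)I/r)^{-1/2}\phi_i,\ \ \|(I-Q_M)\phi_i\|/\sqrt{\Delta_r(M)}\Big),$$

with a pseudoinverse if necessary. Here $\|\Sigma\|\le2$ and $\operatorname{tr}\Sigma\le3r$. So the reweighting error $J=M'-M$ satisfies

$$\pm J\preceq5\epsilon\big(M+\Delta_r(M)I/r\big),\qquad |\operatorname{tr}((I-Q_M)J)|\le5\epsilon\Delta_r(M).$$

Let $V$ project onto the sum of the ranges of $Q$ and $Q_M$. Then

$$I-Q=(I-Q_M)+(V-Q)-(V-Q_M).$$

The last two projectors have rank at most $r$ and are dominated by $I-Q$ and $I-Q_M$, respectively. Hence $|\operatorname{tr}((I-Q)J)|\le25\epsilon\operatorname{tr}((I-Q)M)$, and $M'$ is $25\epsilon$-close to $M$.

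Apply this reduction with $25\epsilon=1/(8L)$ at each node of a binary merge tree over the stream. Only $O(L)$ nodes are held at once, and each $\tilde C_n$ is $1/4$-close to $C_n$. Both conclusions follow, since $\Delta_r(C_n)/r\le\Delta_h(C_n)/h$. ∎

## Appendix C: Omitted Proofs for Section 4

### C.1 Auxiliary Lemmas

We use two results of Tropp [2012].

- For fixed symmetric $G$ and random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{G+X}\le\operatorname{tr}\exp(G+\log\mathbb Ee^X)$.
- *Matrix Bernstein.* Let $Z_s$ be independent centered $d\times d$ matrices with $\|Z_s\|\le R$. Suppose $\sum\mathbb EZ_sZ_s^\top$ and $\sum\mathbb EZ_s^\top Z_s$ have norm at most $V$. Then, with probability $1-\delta$, $\|\sum Z_s\|=O(\sqrt{V\log(2d/\delta)}+R\log(2d/\delta))$.

**Lemma 2.** *Let $0\preceq X_i\preceq I$ be a finite adapted sequence of $d\times d$ matrices with conditional means $\bar X_i$, and let $\epsilon\in(0,1]$. Each of the following holds with probability $1-\delta$:*

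$$\sum\bar X_i\preceq2\sum X_i+2\ln(d/\delta)I,\qquad \sum X_i\preceq(1+\epsilon)\sum\bar X_i+\epsilon^{-1}\ln(d/\delta)I .$$

*Proof.* For real $\xi$, the conditional mean of $e^{\xi X_i}$ is at most $I+(e^\xi-1)\bar X_i\preceq\exp((e^\xi-1)\bar X_i)$. By the first cited result and operator monotonicity of the logarithm, $\operatorname{tr}\exp\sum_i(\xi X_i-(e^\xi-1)\bar X_i)$ is a supermartingale starting at $d$. Apply Markov's inequality with $\xi=-1$ and with $\xi=\epsilon$. ∎

**Lemma 3.** *Under Assumption 1, for $t>n$ and $1\le h\le r$,*

$$\mathbb E\min\big\{1,\operatorname{lev}(\phi_t;\tilde C_n+\Delta_h(\tilde C_n)I/h)\big\}\le12h/n .$$

*Proof.* By Lemma 1, it suffices to prove the bound $6h/n$ with $C_n$ in place of $\tilde C_n$. Condition on the set of examples in rounds $1,\dots,n,t$. Let $C'$ be its covariance, and let $\mu=\Delta_{h+1}(C')/h$. Interlacing gives $\Delta_h(C_n)/h\ge\mu$.

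Adding $\phi\phi^\top$ to a matrix changes the leverage of $\phi$ from $\ell$ to $\ell/(1+\ell)$. The truncated leverage is therefore at most $2\operatorname{lev}(\phi_t;C'+\mu I)$. These last leverages sum to at most $2h+1$ over the set, and $x_t$ is uniform in the set. ∎

**Lemma 4 (Charging).** *Suppose $0\preceq\Gamma\preceq I$ and $\Gamma\preceq\Gamma^0+\sum_uy_uy_u^\top$, where $\Gamma^0\succeq0$. Then there are numbers $0\le z_{su}\le y_u(s)^2$ such that*

$$\sum_sz_{su}\le1\ \text{ for all }u,\qquad \Gamma_{ss}\le\Gamma^0_{ss}+\sum_uz_{su}\ \text{ for all }s .$$

*Proof.* Form a network with the following arcs:

| Arc | Capacity |
|---|---|
| source $\to s$ | $\Gamma_{ss}$ |
| $s\to$ sink | $\Gamma^0_{ss}$ |
| $s\to u$ | $y_u(s)^2$ |
| $u\to$ sink | $1$ |

By max-flow min-cut, a flow saturates the source arcs provided that, for all index sets $S$ and $U$,

$$\sum_{s\in S}\Gamma_{ss}\le|U|+\sum_{s\in S}\Gamma^0_{ss}+\sum_{u\notin U}\sum_{s\in S}y_u(s)^2 .$$

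Restrict all matrices and vectors to $S$. The trace of $\Gamma$ on $\operatorname{span}\{y_u:u\in U\}$ is at most $|U|$. On the orthogonal complement, the second hypothesis bounds it by the remaining terms. Let $z_{su}$ be the flow on $s\to u$. ∎

### C.2 Proof of Theorem 1

Put $\tau=\Delta_r/r$ and $\mathcal E=(k/r)\sqrt{\Delta_k\Delta_r}$. We prove $\operatorname{err}\lesssim\mathcal E$ for PROMS with parameter $r\le T$. Increasing $r$ by a polylogarithmic factor then removes the hidden factor. If the increased parameter exceeds $T$, we store everything.

We work in the span of the data, extended by $k$ orthogonal dimensions. Markov's inequality is used $O(L^2)$ times, each time with slack a large multiple of $L^2$. Lemma 2 and Bernstein's inequality are used $T^{O(1)}$ times, with $\ln(1/\delta)=O(L)$. Conditional applications use the actual conditional means and variances, so a union bound makes the total failure probability at most $1/10$.

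**Step 1: First moments and the budget.** Fix a stage $n$. Let $m$ be the number of probes after round $2n$. We claim that

$$\sigma\lesssim\frac nT\tau,\qquad \#\text{outliers}\lesssim\frac{kT}n,\qquad \sum_{\text{probes }u\text{ in }(2n,4n]}\|\psi_u\|^2\lesssim D,\qquad \frac m{N+1}\lesssim\frac Tn.\tag{3}$$

The first bound follows from $\mathbb E\Delta_r(C_{2n})\le(2n/T)\Delta_r$. The next two follow from Lemma 3, because

$$k\|\psi_t\|^2/D\le\operatorname{lev}(\phi_t;\tilde C_{2n}+DI/k).$$

For the last, condition on the first $2n$ rounds. Then $m_1$ is hypergeometric, and Vandermonde's identity gives $\mathbb E\frac{m+1}{m_1+1}\le\frac{T-2n+1}{2n+1}$. Also $N+1\ge(m_1+1)/L$.

Sampling is unbiased. Let $Q_*$ be a leading rank-$k$ projector of $C$. At each level, $\sum_v\Delta_k(S_v)\le\operatorname{tr}((I-Q_*)\sum_vS_v)$, and the right side has mean at most $\Delta_k$. By Lemma 3, the leverages $\operatorname{lev}(\phi_s;A_n)$ over a level have expected sum at most $48r$. Hence, at each level,

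$$\sum_v\Delta_k(S_v)\lesssim\Delta_k,\qquad \sum_s\operatorname{lev}(\phi_s;A_n)\lesssim r.\tag{4}$$

In a buffer, $\sum_s\|a_s\|^2\le k+h$ and $\sum_sa_sa_s^\top\preceq I$, so $\sum_sp_{s,h}(Y)\le3$. Thus $\sum_s\pi_s\lesssim r$, and every node retains $\tilde O(r)$ vectors by Lemma 2. The stage holds $O(L)$ buffers at once and stores at most $72r$ heavy examples in expectation. The total budget is therefore $\tilde O(r)$.

If $\sigma=0$, every light vector lies in the range of $P$, and the stage contributes nothing to (2). We may thus assume $\sigma>0$, which implies $D,\tau>0$.

**Step 2: Light examples are dominated by the past.** Write $A=A_{2n}$. By Lemma 1,

$$A_n\preceq3A,\qquad C_{2n}\preceq2A,\qquad A\preceq\tfrac32(C+\tau I),\qquad (I-P)A(I-P)=\sigma(I-P).$$

Let $C_{\rm light}$ be the covariance of the light examples after round $2n$. In this step we apply Lemma 2 to outer products of light vectors, normalized by $A_n$ on its range.

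In each round of $(n,2n]$, the conditional mean of the light outer product is at least $C_{\rm light}/T$. The first inequality of Lemma 2 gives $C_{\rm light}\lesssim(T/n)A$.

If $T\le16n$, this already gives $S^{(0)}\lesssim A$. Otherwise, each target round has conditional mean at most $2C_{\rm light}/T$, and the second inequality gives the same conclusion. With $\epsilon=1/L$, that inequality also gives

$$S^{(j)}\preceq(1+1/L)S^{(j-1)}+O(L^2)A_n.$$

Consequently, for all $j$,

$$S^{(j)}\lesssim A,\qquad \|(I-P)S^{(j)}(I-P)\|\lesssim\sigma,\qquad \|(I-P)(C_{2n}+C_{\rm light})(I-P)\|\lesssim\tau.\tag{5}$$

In particular, $\nu\lesssim\sigma$ in every buffer. Put $F=E(I-P)$. Since $\pm E\lesssim A$,

$$\|(C+\tau I)^{-1/2}F\|\lesssim\sqrt\tau,\qquad \|(I-P)E(I-P)\|\lesssim\tau.\tag{6}$$

**Step 3: The relevant subspace.** Let $\mu=\lambda_{k+1}$. Choose the largest $h\in\mathcal S$ such that

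$$\theta:=\Delta_k/h\ge\min\{\mu,\Delta_k/k\}.$$

Note that $\tau/\theta\le h/r\le1$. Let $H$ project onto the eigenvectors of $C$ with eigenvalue at least $\theta/4$.

Let $H'$ project onto the vectors $y\in\operatorname{range}(H)$ that satisfy $\langle\phi_t,C^\dagger y\rangle=0$ for every outlier $t$. Put $H''=H-H'$. By (3), $\operatorname{rank}H''\lesssim kT/n$.

Every unit vector $y$ in the range of $H'$ equals $\sum_tc_t\phi_t$ with $c_t=\langle\phi_t,C^\dagger y\rangle$. Here $\|c\|^2\le4/\theta$, and $c$ vanishes on the outliers. By Cauchy–Schwarz,

$$H'\preceq\frac4\theta\Big(C_{2n}+C_{\rm light}+\sum_{\text{probes }u}\phi_u\phi_u^\top\Big).\tag{7}$$

**Step 4: The variance in one buffer.** For a node $v$ at level $j$, write $\bar S_v=S_v+\Delta_k(S_v)I/h$. We show that

$$\sum_{s:\pi_s<1}\frac{\|H'\psi_s\|^2}{\pi_s}\phi_s\phi_s^\top\lesssim\frac{\tau h}r\bar S_v.\tag{8}$$

This is trivial if $\nu=0$. Otherwise, let $\mathcal U$ be the set of probes outside groups $1,\dots,j$, including those that arrive later in the stream.

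The Gram matrix $\Gamma$ of the vectors $H'\psi_s/\sqrt\nu$ satisfies $\Gamma\preceq I$. By (5), (7) and $P\psi_s=0$, Lemma 4 applies with

$$y_u(s)=\frac{2\langle\psi_s,\psi_u\rangle}{\sqrt{\theta\nu}}\quad(u\in\mathcal U),\qquad \Gamma^0_{ss}\lesssim\frac{\tau\|\psi_s\|^2+\omega_s}{\theta\nu}.$$

It yields $\|H'\psi_s\|^2\le\nu\Gamma^0_{ss}+\nu\sum_{u\in\mathcal U}z_{su}$.

For $\pi_s<1$, (1) and (3) give

$$\|\psi_s\|^2/\pi_s\le3\sigma,\qquad \omega_s/\pi_s\le\frac1r\sum_{s'}\omega_{s'}\lesssim\nu D/r.$$

As $D\le\frac54\theta h$, we obtain $\nu\Gamma^0_{ss}/\pi_s\lesssim\tau h/r$. This part of the sum satisfies (8).

For the other part, define

$$G_u(Y)=\sum_sz_{su}\frac{a_sa_s^\top}{h\,p_{s,h}(Y)} .$$

We have $G_u(Y)\preceq I$, because $\sum_sz_{su}\le1$ and $hp_{s,h}(Y)\ge\|a_s\|^2$. We also have $G_u(Y)\preceq5M_u(Y)$, because $z_{su}\le y_u(s)^2$. Since $f$ is operator monotone,

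$$f(M_u(Y))\succeq f(G_u(Y)/5)\succeq G_u(Y)/6.\tag{9}$$

By the definitions of $p_{s,h}$ and $\nu$,

$$\operatorname{tr}(Y_iX_i)\le\operatorname{tr}(Y_iM_{u_i}(Y_i))\le\|\psi_{u_i}\|^2/D .$$

The Golden–Thompson inequality and $e^{X_i}\preceq I+2X_i$ show that step $i$ multiplies the trace of the exponential by at most $1+2\operatorname{tr}(Y_iX_i)$. Therefore, by (3),

$$\Big\|\sum_iX_i\Big\|\le\ln T+2\sum_i\|\psi_{u_i}\|^2/D\lesssim1 .$$

We now use the random order. Condition on the first $2n$ rounds and on the positions and identities of all later non-probes. The probes are then uniformly permuted among the remaining positions, and $N$ is fixed. Reveal group 1, the coins of level 1, group 2, and so on.

The buffers of level $j$ are determined before group $j$ is revealed. Each $u_i$ is uniform among the unrevealed probes, which number at most $m$ and always include $\mathcal U$. Hence

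$$\bar X_i\succeq\frac1m\sum_{u\in\mathcal U}f(M_u(Y_i)).$$

Lemma 2 and (9) give $\sum_i\sum_{u\in\mathcal U}G_u(Y_i)\lesssim mI$. Since $Y\mapsto1/p_{s,h}(Y)$ is convex,

$$\sum_{u\in\mathcal U}G_u(\bar Y_h)\lesssim\frac m{N+1}I\lesssim\frac TnI .$$

For $N=0$, this follows directly from $G_u\preceq I$.

Finally, $\phi_s=\bar S_v^{1/2}a_s$, and $\pi_s\ge rp_{s,h}(\bar Y_h)$ whenever $\pi_s<1$. The second part of the sum is thus $\lesssim\nu(h/r)(T/n)\bar S_v$. As $\nu\lesssim\tau n/T$, this proves (8).

**Step 5: Concentration.** Let $\hat\phi_s=(C+\theta I)^{-1/2}\phi_s$. By (4) and (5), $\sum_v\bar S_v\lesssim C+\theta I$ at each level. Hence $\|\hat\phi_s\|^2\lesssim\|a_s\|^2$, and $\|\hat\phi_s\|^2/\pi_s\lesssim h/r$ whenever $\pi_s<1$.

A level contributes $\sum_s(\chi_s/\pi_s-1)\hat\phi_s\psi_s^\top$ to $(C+\theta I)^{-1/2}F$, where the retention indicators $\chi_s$ are conditionally independent. Terms with $\pi_s=1$ vanish. After right multiplication by $H'$:

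- each term has squared norm $\lesssim\sigma h/r$;
- the left variance is $\lesssim\tau h/r$, by (8);
- the right variance is $\lesssim\sigma h/r$, by (5).

After right multiplication by $H''$, the conditional expectation of the squared Frobenius norm is $\lesssim(h/r)\,\sigma\operatorname{rank}H''\lesssim k\tau h/r$. Apply Bernstein's and Markov's inequalities, and sum over levels:

$$\|(C+\theta I)^{-1/2}FH'\|\lesssim\sqrt{\tau h/r},\qquad \|(C+\theta I)^{-1/2}FH''\|_F\lesssim\sqrt{k\tau h/r}.\tag{10}$$

**Step 6: The error of the mapping.** Let $Q$ project onto the output eigenvectors, padded to rank $k$ with the extra dimensions. Put $W=Q-Q_*$ and $x=\operatorname{err}=-\operatorname{tr}(WC)$. Optimality of $Q$ gives $x\le\operatorname{tr}(W(\hat C-C))$.

In an eigenbasis of $C$, $(W^2)_{ii}$ equals $1-Q_{ii}$ for $i\le k$ and $Q_{ii}$ for $i>k$. Since $\operatorname{tr}Q=k$,

$$x=\sum_{i,j}|\lambda_i-\mu|W_{ij}^2,\qquad \|C^{1/2}W\|_F^2=x+2\sum_{i>k}\lambda_iQ_{ii}\le x+2\min\{k\mu,\Delta_k\}.$$

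The rank, trace norm and squared Frobenius norm of $W$ are each at most $2k$. By the choice of $\theta$,

$$\|(C+\theta I)^{1/2}W\|_F^2\le x+4k\theta.\tag{11}$$

We also claim that

$$\|(C+\tau I)^{1/2}W(I-H)\|_F^2\le5x+4k\Delta_k/r.\tag{12}$$

If $h=r$, this follows from (11). If $h<r$, maximality of $h$ gives $\tau\le\theta/2<\mu$. Every index $j$ outside $H$ then has $\lambda_j<\mu/2$, so $\lambda_i+\tau\le|\lambda_i-\mu|+4|\lambda_j-\mu|$. Summing against $W_{ij}^2$ proves (12).

For each stage,

$$E-PEP=F+F^\top-(I-P)E(I-P).$$

Split the columns of $F$ by $I=H'+H''+(I-H)$. Use (10) and (11) on the first two parts, and (6) and (12) on the third. A matrix of rank at most $2k$ has trace norm at most $\sqrt{2k}$ times its Frobenius norm, so

$$\operatorname{tr}(W(E-PEP))\lesssim\sqrt{(x+k\theta)\frac{k\tau h}r}+\sqrt{\Big(x+\frac{k\Delta_k}r\Big)k\tau}+k\tau\lesssim\sqrt{x\mathcal E}+\mathcal E .$$

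Here we used $\theta h=\Delta_k$, $h\le r$ and $k\tau\le\mathcal E$. Summing over the stages gives $x\lesssim\sqrt{x\mathcal E}+\mathcal E$, and hence $x\lesssim\mathcal E$. ∎

### C.3 Proofs of the Lower Bounds

Notation in this subsection is local. Fix integers $m\ge10$ and $1\le q\le m$, and put $h=kq$. Take orthonormal vectors $v_i,w_{ij}$ and signs $s_{ij}$, for $i\le h$ and $j\le m$. Let $\theta,b>0$ satisfy $b^2\le\theta/(100m)$, and put $a=\sqrt{\theta/m}$.

Cluster $i$ has $m$ *members* $av_i+bs_{ij}w_{ij}$. Choose $k$ *active* clusters and a set $R$ of index pairs containing $q$ pairs from each of them. For every $(i,j)\in R$, add the *partner* $\sqrt\theta\,w_{ij}$. Pad the dataset with zero vectors, and let the kernel be the inner product.

The sign $s_{ij}$ affects only the kernel value between member $(i,j)$ and its partner. Put $\eta=b\sqrt{\theta q/m}$, so that $10b^2\le\eta\le\theta/30$.

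**Lemma 5.** *Consider two such datasets that differ only in at least $kq/4$ signs from $R$. Any $k$ fixed linear features have $\operatorname{err}_{\rm span}\ge k\eta/30$ on at least one of them.*

*Proof.* The covariance is block diagonal over clusters. An inactive block has largest eigenvalue $\theta+b^2$. By interlacing with the $w$-directions, an active block has second eigenvalue at most $\theta+b^2$.

Consider an active block with partner indices $J$, and drop the cluster index. Let $\gamma>0$ solve

$$\gamma+b^2=\frac{\eta^2}\gamma+\frac{(m-q)a^2b^2}{\theta+\gamma}.$$

The last term lies in $[0,b^2]$, so $0.95\eta\le\eta-b^2/2\le\gamma\le\eta$. Direct multiplication shows that

$$u=v+\frac{ab}\gamma\sum_{j\in J}s_jw_j+\frac{ab}{\theta+\gamma}\sum_{j\notin J}s_jw_j$$

is an eigenvector with eigenvalue $\lambda=\theta+b^2+\gamma$. Thus $\lambda_k-\lambda_{k+1}\ge\gamma$.

The corresponding unit eigenvector of $K$ has entries $\langle\phi_t,u\rangle/(\sqrt\lambda\|u\|)$. Its member entries do not depend on the signs. Its partner entries have equal magnitude, carry the signs $s_j$, and have total squared mass

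$$\rho=\frac{\theta\eta^2}{\lambda\gamma^2\|u\|^2}\in[0.45,0.55].$$

This range follows from $1\le\eta^2/\gamma^2\le1.11$, from $1\le\lambda/\theta\le1.04$, and from $0\le\|u\|^2-1-\eta^2/\gamma^2\le0.001$.

Flipping a fraction $f_i$ of the partner signs in cluster $i$ gives an eigenvector whose inner product with the original is $1-2\rho f_i$. The leading rank-$k$ projectors of the two kernel matrices therefore satisfy

$$\|\Pi_*-\Pi_*'\|_F^2=\sum_i8\rho f_i(1-\rho f_i)\ge1.98\sum_if_i\ge0.49k .$$

Let $\Pi,\Pi'$ project onto the two feature spans. For a linear feature $g$, the two vectors of values differ in squared norm by at most $4b^2\sum_R\langle g,w_{ij}\rangle^2$. Each of them has squared norm at least $\theta\sum_R\langle g,w_{ij}\rangle^2$. Hence

$$\|\Pi-\Pi'\|_F^2=\|(I-\Pi')\Pi\|_F^2+\|(I-\Pi)\Pi'\|_F^2\le8kb^2/\theta\le0.008k .$$

The eigenvalue gap gives $\operatorname{err}_{\rm span}\ge\gamma(k-\operatorname{tr}\Pi\Pi_*)\ge\frac\gamma2\|\Pi-\Pi_*\|_F^2$, and likewise for the second dataset. By the triangle inequality, the two errors sum to at least $\frac\gamma2(0.49/3-0.008)k\ge k\eta/15$. ∎

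**Spectrum.** We have $\lambda_1\le2\theta$ and $\operatorname{rank}C\le h(m+1)$. The compression of $C$ to the complement of the $v_i$ and the partner directions has norm at most $b^2$, so $\lambda_{2h+1}\le b^2$. Consequently, $\lambda_i\le i^{-\beta}$ holds for all $i$ when

$$\theta=(2h)^{-\beta}/2,\qquad b^2=\theta m^{-\beta}/100.\tag{13}$$

**Hidden signs.** Draw the signs independently and uniformly. Call $(i,j)\in R$ *hidden* if its member arrives and is discarded before its partner arrives.

Fix the order, $R$ and the algorithm's coins, and flip all hidden signs. By induction over rounds, every available kernel value is unchanged. So the run and the hidden set are unchanged, and the flip is a measure-preserving involution. The stored vectors, and hence the output features, are also unchanged. Lemma 5 gives

$$\Pr[\operatorname{err}_{\rm span}\ge k\eta/30]\ge\tfrac12\Pr[\text{at least }kq/4\text{ pairs are hidden}].\tag{14}$$

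By averaging, some fixed dataset attains this failure probability.

*Proof of Theorem 2.* Take $q=1$ and $m=\lceil10^4B/k\rceil$. The dataset has $O(B)$ nonzero examples, and each cluster has one *special* member with a partner. In random order, the number of special members that precede their partners is $\operatorname{Bin}(k,1/2)$. It is at least $k/2$ with probability at least $1/2$.

Call a special member *caught* if it is held when its partner arrives. Consider the arrival of a partner when $g$ partners, including this one, remain. Given the earlier cluster labels, partners and kernel values, its cluster is uniform among the $g$ remaining clusters. By symmetry, each held member of that cluster is special with probability $1/m$.

The probability of a catch is thus at most $\min\{1,B/(mg)\}\le\sqrt{B/(mg)}$. The expected number of catches is at most $2\sqrt{Bk/m}\le k/50$. By Markov's inequality, at least $k/4$ pairs are hidden with probability at least $0.5-0.08$. By (14), $\operatorname{err}_{\rm span}\ge k\eta/30$ with probability at least $1/5$.

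For (a), take $\theta=\Lambda_1/(3k)$ and $b^2=\Lambda_2/(300km)$. Then

$$\operatorname{tr}K=2k\theta+kmb^2\le\Lambda_1,\qquad \Delta_{2k}\le kmb^2\le\Lambda_2,\qquad k\eta=\frac{\sqrt{\Lambda_1\Lambda_2}}{30m}.$$

For (b), use (13), which gives $k\eta=\Theta_\beta(k^{1-\beta}m^{-(\beta+1)/2})$. ∎

*Proof of Proposition 3.* Take $q=m=\lceil10\sqrt{B/k}\rceil$ and use (13). There are again $O(B)$ nonzero examples. Present all members first, followed by the partners of $k$ uniformly chosen active clusters.

The members held before the first partner arrives are independent of $R$. In expectation, at most $Bk/h\le kq/100$ of them have partners. So at least $kq/4$ pairs are hidden with probability at least $74/75$. Apply (14), with $k\eta=\Theta_\beta(k^{1-\beta}m^{-3\beta/2})$. ∎
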